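# A Short Proof of Strong Convergence for Inertial Extragradient Methods with Lipschitz, Weakly Continuous Pseudo-Monotone Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give one short, self-contained proof of the two strong convergence theorems of Liu, Qin and Yao for inertial extragradient methods of Mann type and of viscosity type. The setting is a solvable variational inequality in a Hilbert space, governed by a Lipschitz mapping that is pseudo-monotone and sequentially weakly continuous on the feasible set. The parameter conditions are those of the original theorems. One misprint in the original algorithms has to be corrected: the second projection must be Korpelevich's extragradient step. An example in the plane shows that both theorems are false with the step as printed. The proof rests on a single recursion. It needs no division into cases and none of the lemmas of Maingé, Saejung–Yotkaew or Minty.

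**Keywords:** variational inequality; pseudo-monotone mapping; extragradient method; inertial term; viscosity approximation

## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $C\subset H$ is nonempty, closed and convex. Weak convergence is written $\rightharpoonup$.

**Problem 1.** Given $A:H\to H$, find a point of
$$S=VI(C,A):=\{p\in C:\ \langle Ap,x-p\rangle\ge 0\ \ \forall x\in C\}.\tag{1}$$

The basic tool for this problem is the metric projection $P_C$. It is nonexpansive, and $y=P_C\xi$ holds exactly when $y\in C$ and
$$\langle \xi-y,\,y-x\rangle\ge0\qquad\forall x\in C.\tag{2}$$
In particular, for any $\lambda>0$, we have $p\in S$ if and only if $p=P_C(p-\lambda Ap)$. We also use Banach's contraction principle and three textbook facts [1]: bounded sequences in $H$ have weakly convergent subsequences, weakly convergent sequences are bounded, and $C$ is weakly closed.

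We call the mapping $A$

- (i) *pseudo-monotone on $C$* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for $x,y\in C$;
- (ii) *sequentially weakly continuous on $C$* if $y_k\in C$ and $y_k\rightharpoonup q$ imply $Ay_k\rightharpoonup Aq$;
- (iii) *$L$-Lipschitz* if $\|Ax-Ay\|\le L\|x-y\|$ for $x,y\in H$.

Korpelevich's extragradient step [2] takes a point $w_k$ to the point $z_k$ given by
$$y_k=P_C(w_k-\lambda_kAw_k),\qquad z_k=P_C(w_k-\lambda_kAy_k).\tag{3}$$
Vuong [3] proved weak convergence of the resulting method for Lipschitz, sequentially weakly continuous, pseudo-monotone mappings. To obtain convergence in norm, Liu, Qin and Yao [4] start from the inertial point $w_k=x_k+\alpha_k(x_k-x_{k-1})$. They finish each iteration with either the Mann-type update
$$x_{k+1}=(1-\beta_k-\gamma_k)x_k+\beta_kz_k\tag{4}$$
or, for a contraction $g$, Moudafi's viscosity update [5]
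$$x_{k+1}=(1-\delta_k)z_k+\delta_kg(z_k).\tag{5}$$

Their statements need one correction. In place of the second formula in (3), the algorithms in [4] are printed with
$$z_k=P_C(y_k-\lambda_kAy_k).\tag{6}$$
With (6), both convergence theorems of [4] are false, as Section 3 shows. The intended step is evidently (3): the methods are presented as extragradient methods, and their basic estimate is quoted from [3], which concerns (3). We prove both theorems with the step (3) and with no additional hypothesis.

The existing proofs of such theorems have two laborious parts. The first deals with the fact that the distance from $x_k$ to its expected limit need not decrease. In [4], each theorem is proved in two cases, by means of the lemmas of Xu [6] and Maingé [7]. The shortest treatment of a closely related scheme that we know is that of Tan and Qin [8], for an inertial viscosity method with Tseng's step. It derives two separate estimates for the squared distance and combines them through a lemma of Saejung and Yotkaew [9], which absorbs the case analysis.

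The second part shows that weak limits of approximate solutions belong to $S$. It is quoted from [3] in [4], and a property of this kind is a hypothesis in abstract viscosity theorems such as those of [10]. The usual proof, written out in [8, Lemma 3.2] and [11, Theorem 2.1], perturbs a test point by small multiples of $Ay_k/\|Ay_k\|^2$ along a specially chosen subsequence. It then shows that the perturbations vanish and applies Minty's lemma [12]. The perturbed points may leave $C$, so this proof assumes pseudo-monotonicity on all of $H$.

We shorten both parts. For the second, one fixed test point in $C$ replaces the whole construction. For the first, we treat (4) and (5) as one iteration and keep the negative residual term inside the remainder of a single recursion.

Several ingredients are borrowed. Proposition 1 is the classical extragradient estimate [2,3], and Remark 1 is the standard argument for fixed point sets of quasi-nonexpansive mappings [1]. Choosing a test point on a short segment is familiar from Minty's lemma and from quasimonotone problems [12,13]. Inertia is treated as a perturbation in [14]. We recall the device of keeping the residual in the remainder from work on split feasibility problems, for example [15]. The last lines of the proof of Theorem 1 are the elementary argument behind Xu's lemma. Our contribution is the direct proof of Proposition 2 and the assembly of these ideas into one short argument. No result of [2–15] is assumed.

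Section 2 contains the complete proof, Section 3 compares the steps (3) and (6) on an example, and Section 4 concludes.

## 2. Algorithm and Convergence

The following hypotheses are in force in this section:

- $A:H\to H$ is $L$-Lipschitz for some $L>0$, and it is pseudo-monotone and sequentially weakly continuous on $C$;
- the solution set $S$ is nonempty.

They follow from the hypotheses of [4], where all three properties of $A$ are required on $H$. We begin with two facts about the step (3).

**Proposition 1.** *Let $w\in H$, $\lambda>0$, $y=P_C(w-\lambda Aw)$ and $z=P_C(w-\lambda Ay)$. Then $\|z-y\|\le\lambda L\|w-y\|$, and every $p\in S$ satisfies*
$$\|z-p\|^2\le\|w-p\|^2-(1-\lambda^2L^2)\|w-y\|^2.\tag{7}$$

**Proof.** The first claim holds because $P_C$ is nonexpansive. Since $p\in S$ and $y\in C$, pseudo-monotonicity gives $\langle Ay,y-p\rangle\ge0$. Applying (2) to both projections, we obtain
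$$\begin{aligned}
\|w-p\|^2-\|z-p\|^2-\|w-y\|^2-\|y-z\|^2
&=2\langle w-z,z-p\rangle+2\langle w-y,y-z\rangle\\
&\ge2\lambda\langle Ay,z-p\rangle+2\lambda\langle Aw,y-z\rangle\\
&\ge2\lambda\langle Aw-Ay,y-z\rangle\\
&\ge-\lambda^2L^2\|w-y\|^2-\|y-z\|^2.\qquad\square
\end{aligned}$$

**Remark 1.** The set $S$ is closed and convex, so $P_S$ is defined. Indeed, fix $\lambda\in(0,1/L)$. For each $w$, inequality (7) is affine in $p$ and so defines a closed convex set containing $S$. If $p$ lies in all these sets, the choice $w=p$ gives $y=p$, that is, $p\in S$.

**Proposition 2.** *Let $w_k\in H$, $\lambda_k\ge a>0$ and $y_k=P_C(w_k-\lambda_kAw_k)$. If $\|w_k-y_k\|\to0$ and $y_k\rightharpoonup q$, then $q\in S$.*

**Proof.** We have $q\in C$. Suppose that $\langle Aq,q-x\rangle>0$ for some $x\in C$. By continuity, some point $v=q+\tau(x-q)\in C$ with $0<\tau<1$ satisfies $\langle Av,q-x\rangle>0$. Then
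$$\langle Av,y_k-v\rangle\to\tau\langle Av,q-x\rangle>0,$$
so pseudo-monotonicity gives $\langle Ay_k,y_k-v\rangle\ge0$ for large $k$. For such $k$, this inequality and (2) yield
$$\langle Ay_k,v-x\rangle\le\langle Ay_k,y_k-x\rangle\le\Big\langle Ay_k-Aw_k+\frac{w_k-y_k}{\lambda_k},\,y_k-x\Big\rangle .$$
The right side tends to $0$, while the left side tends to $(1-\tau)\langle Aq,q-x\rangle>0$. This is a contradiction. $\square$

The following iteration contains both (4) and (5).

> **Algorithm 1.** Choose $x_0,x_1\in H$. For $k=1,2,\dots$:
>
> 1. Set $w_k=x_k+\alpha_k(x_k-x_{k-1})$.
> 2. Compute $y_k$ and $z_k$ by (3).
> 3. Set $u_k=(1-\theta_k)x_k+\theta_kz_k$.
> 4. Set $x_{k+1}=(1-t_k)u_k+t_kg(u_k)$.

**Theorem 1.** *Under the standing hypotheses, let $g:H\to H$ be $\kappa$-Lipschitz with $\kappa\in(0,1)$. Let $0<a\le\lambda_k\le b<1/L$, $0<\theta\le\theta_k\le1$, $t_k\in(0,1)$ and $\alpha_k\in\mathbb R$, and suppose that*
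$$t_k\to0,\qquad\sum_{k}t_k=\infty,\qquad\frac{\alpha_k}{t_k}\|x_k-x_{k-1}\|\to0 .$$
*Then the sequence $\{x_k\}$ of Algorithm 1 converges in norm to the unique point $p$ with $p=P_Sg(p)$.*

**Proof.** The point $p$ exists and is unique because $P_S\circ g$ is a contraction. Put
$$d_k=\|x_k-p\|,\quad e_k=\|w_k-x_k\|,\quad r_k=\|w_k-y_k\|,\quad s_k=(1-\kappa)t_k,\quad h=\frac{g(p)-p}{1-\kappa}.$$
Then $e_k/s_k\to0$, and (2) for $P_S$ gives $\langle h,q-p\rangle\le0$ for all $q\in S$.

The vector
$$x_{k+1}-p-s_kh=(1-t_k)(u_k-p)+t_k\big(g(u_k)-g(p)\big)$$
has norm at most $(1-s_k)\|u_k-p\|$. Set $c=\theta(1-b^2L^2)>0$. Convexity of $\|\cdot\|^2$, inequality (7) and $\|w_k-p\|\le d_k+e_k$ give $\|u_k-p\|^2\le(d_k+e_k)^2-cr_k^2$. Hence
$$\|x_{k+1}-p-s_kh\|^2\le(1-s_k)^2\big[(d_k+e_k)^2-cr_k^2\big].\tag{8}$$

Taking square roots in (8), we get $d_{k+1}\le(1-s_k)d_k+s_kM$, where $M=\|h\|+\sup_k e_k/s_k$. Thus $d_k\le\max\{d_1,M\}$, so $\{x_k\}$, $\{u_k\}$ and $\{g(u_k)\}$ are bounded. Expanding the squares in (8) and using $\kappa\le1-s_k\le1$, we get
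$$d_{k+1}^2\le(1-s_k)d_k^2+s_k\eta_k,\qquad
\eta_k:=2\langle h,x_{k+1}-p\rangle+\frac{e_k}{s_k}(2d_k+e_k)-c\kappa^2\,\frac{r_k^2}{s_k}.\tag{9}$$

Fix $\varepsilon>0$, and suppose that $\eta_k>\varepsilon$ along a subsequence. The first term of $\eta_k$ is bounded and the second tends to $0$. Along this subsequence, therefore, $r_k^2/s_k$ is bounded and $r_k\to0$. Both $x_k$ and, by Proposition 1, $z_k$ lie within distance $e_k+r_k$ of $y_k$. Hence so does $u_k$, and
$$\|x_{k+1}-y_k\|\le t_k\|g(u_k)-u_k\|+e_k+r_k\to0$$
along the subsequence. After a further extraction, $x_{k+1}$ and $y_k$ converge weakly to the same point $q$, and $q\in S$ by Proposition 2. The definition of $\eta_k$ now gives $\varepsilon\le2\langle h,q-p\rangle\le0$, a contradiction.

So $\eta_k\le\varepsilon$ from some index $K$ on, and (9) gives $d_{k+1}^2-\varepsilon\le(1-s_k)(d_k^2-\varepsilon)$ for $k\ge K$. Since $\sum_k s_k=\infty$,
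$$d_{k+1}^2\le\varepsilon+d_K^2\prod_{j=K}^k(1-s_j)\longrightarrow\varepsilon .$$
As $\varepsilon$ was arbitrary, $d_k\to0$. $\square$

Theorems 1 and 2 of [4], with the step (3), are parts (i) and (ii) of the next statement.

**Theorem 2.** *Under the standing hypotheses, let $x_0,x_1\in H$ and $0<a\le\lambda_k\le b<1/L$. Let $w_k=x_k+\alpha_k(x_k-x_{k-1})$, and define $y_k$ and $z_k$ by (3).*

*(i) Let $\gamma_k\in(0,1)$ and $\beta_k\in(0,1-\gamma_k)$ satisfy $\gamma_k\to0$, $\sum_k\gamma_k=\infty$, $\liminf_k\beta_k>0$ and $\frac{\alpha_k}{\gamma_k}\|x_k-x_{k-1}\|\to0$. Then the iterates (4) converge in norm to $P_S0$.*

*(ii) Let $g:H\to H$ be a contraction, and let $\delta_k\in(0,1)$ satisfy $\delta_k\to0$, $\sum_k\delta_k=\infty$ and $\frac{\alpha_k}{\delta_k}\|x_k-x_{k-1}\|\to0$. Then the iterates (5) converge in norm to the unique point $p$ with $p=P_Sg(p)$.*

**Proof.** For (i), apply Theorem 1 with $g=0$, $\kappa=1/2$, $t_k=\gamma_k$ and $\theta_k=\beta_k/(1-\gamma_k)$, noting that $1>\theta_k\ge\inf_j\beta_j>0$. For (ii), apply it with $t_k=\delta_k$ and $\theta_k=1$. $\square$

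**Remark 2.** The algorithms in [4] stop if $y_k=w_k$, in which case $w_k\in S$. Their convergence theorems concern runs that never stop. The proof above does not need $y_k\neq w_k$, so we have omitted this test.

## 3. Numerical Results

The following example, computed in closed form, shows that the correction of (6) is necessary. Let $C=H=\mathbb R^2$, identified with $\mathbb C$, and let $Ax=ix$ be the rotation by a right angle, the usual test case for projected gradient steps. This mapping is monotone (hence pseudo-monotone), $1$-Lipschitz and weakly continuous, and $S=\{0\}$. Take
$$x_0=x_1=1,\quad\alpha_k=0,\quad\lambda_k=\tfrac12,\quad\gamma_k=\delta_k=\tfrac1{k+1},\quad\beta_k=\tfrac45(1-\gamma_k),\quad g=0 .$$
All hypotheses of both theorems in [4] hold.

Here $y_k=(1-\frac i2)x_k$. The step (3) gives $z_k=(\frac34-\frac i2)x_k$, whereas (6) gives $z_k=(\frac34-i)x_k$. Each method therefore has the form $x_{k+1}=\frac{k}{k+1}\mu x_k$, so that $x_k=\mu^{k-1}/k$, with $\mu$ as in Table 1. Since $x_k\ne0$, the stopping test is never met.

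**Table 1.** The four iterations for $Ax=ix$.

| Update | Second projection | $\mu$ | $\lvert\mu\rvert^2$ | Behavior |
|---|---|---|---|---|
| Mann type (4) | extragradient (3) | $\frac45-\frac25i$ | $4/5$ | $x_k\to0$ |
| Viscosity (5) | extragradient (3) | $\frac34-\frac12i$ | $13/16$ | $x_k\to0$ |
| Mann type (4) | as printed (6) | $\frac45-\frac45i$ | $32/25$ | $\lVert x_k\rVert\to\infty$ |
| Viscosity (5) | as printed (6) | $\frac34-i$ | $25/16$ | $\lVert x_k\rVert\to\infty$ |

## 4. Conclusions

With the extragradient step restored, both theorems of Liu, Qin and Yao follow from Korpelevich's estimate, a weak limit argument with one test point, and the single inequality (8). That inequality gives boundedness and convergence for both methods, and the proof never asks whether the distance to the limit is increasing or decreasing. Because the test point lies in $C$, the Lipschitz mapping $A$ needs to be pseudo-monotone and sequentially weakly continuous only on the feasible set.
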